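# WHICH ERROR LAWS ARE WORST? AN EXACT CONVEX-ORDER CEILING IN VOLUME SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst case of volume-sampled least squares under every convex loss. The design and response are fixed, and the sample keeps $s$ of $m$ rows in dimension $d$. Put $\alpha=(m-s)/(m-d)$. The normalized error is dominated in convex order by an all-or-nothing vector. This vector is zero with probability $1-\alpha$, and otherwise is centered with covariance at most the identity. The resulting bound is exact for one prediction when $d\ge2$, and for $q$ predictions when $d\ge q(q+3)/2$. In particular, the worst mean absolute error is $\alpha$, whereas the known covariance ceiling gives $\sqrt\alpha$. We find the contact space of the underlying matrix inequality. For designs with no rank-critical row, a worst case at one size $d<s\le m-2$ is a worst case at all sizes. We also approximate the error by a sum of independent leave-one-out errors, at the optimal uniform rate $\alpha^{3/2}$. This identifies all limit laws at scale $\alpha$ and the exact limiting worst-case upper tail.

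## 1 INTRODUCTION

Least squares on a volume sample is unbiased for the full-data fit. Anonymous (2027) bounds its normalized covariance by $\alpha I$ and classifies the designs, residuals and queries that reach this ceiling. That settles the worst case for squared loss. It leaves open absolute error, Huber or logistic loss, and the probability of a large error. Which error distributions can occur beneath the ceiling, and which of them are worst?

A variance of $\alpha$ suggests errors of size $\sqrt\alpha$. For small $\alpha$, no design behaves this way. The typical error is $O(\alpha)$, and any larger variance comes from rare subsets. The reason is that the error is tied to the part of the residual loss that the sample fails to see.

Our contributions are:

(i) **An exact ceiling for convex losses.** One convex-order inequality reduces the worst case over designs to a moment problem that involves neither the design nor the sample size. It follows from a self-normalized strengthening of the covariance ceiling (Results 1–3).

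(ii) **Contact geometry beyond squared loss.** A graph on the rows determines the self-normalized contact space. Attainment transfers across sizes. Absolute error has worst cases on designs with no covariance contact (Results 4–6).

(iii) **All error laws under light deletion.** A leave-one-out approximation holds uniformly over designs. As $\alpha\to0$ and $m-s\to\infty$, the limits at scale $\alpha$ form an explicit class of infinitely divisible laws (Results 7–9).

**Relation to prior work.** Determinant-weighted subset fits appear in the jackknife of Wu (1986). Dereziński & Warmuth (2018) give unbiasedness, inverse moments and the rank-size loss formula. Dereziński et al. (2018) show that large unweighted volume samples can remain inaccurate. The closest work is Anonymous (2027); see also Rhee et al. (2026), and Rhee (2026) for ridge regression. Their ceilings concern second moments. From Anonymous (2027) we borrow residual augmentation, complement frames, zero padding and the additive omission predictor.

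For the sample mean, convex-order comparison goes back to Hoeffding (1963), and coupling with independent sampling to Hájek (1960). Sums of leave-one-out effects are also used in data attribution (Rubinstein & Hopkins, 2025). Our comparison needs no assumption on leverage or residuals. Corollary 9, and nothing else here, uses Ling's (2026) proof of Samuels' conjecture.

## 2 SETTING AND THE CONVEX-ORDER CEILING

Let $X\in\mathbb R^{m\times d}$ have rank $d<m$, and fix $y\in\mathbb R^m$. Write $G=X^\top X$, let $w^*$ be the full least-squares fit, and assume $L^*=\|y-Xw^*\|^2>0$. Set

$$A=XG^{-1/2},\qquad z=(y-Xw^*)/\sqrt{L^*}.$$

Row $i$ of $A$ is $a_i^\top$, and $c_i=1-\|a_i\|^2$. A row with $c_i=0$ is rank-critical, or a *coloop*. For $d\le s<m$, put

$$n=m-d,\qquad k=m-s,\qquad \alpha=k/n.$$

With $K_S=A_S^\top A_S$, volume sampling draws an $s$-set with probability $\det K_S/\binom nk$. A set of positive probability is *supported*. On such a set, $w_S$ is the unweighted least-squares fit, and the normalized error is

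$$v_S=G^{1/2}(w_S-w^*)/\sqrt{L^*}=K_S^{-1}A_S^\top z_S.$$

The covariance ceiling of Anonymous (2027, Theorem 1) is $\mathbb E v_Sv_S^\top\preceq\alpha I_d$.

A *query* is a matrix $U\in\mathbb R^{d\times q}$ with orthonormal columns. We write $u$ when $q=1$. A *loss* is a convex function $\Phi:\mathbb R^q\to\mathbb R$ with $\Phi(0)=0$. For test inputs of rank $q$, fixed test labels and any convex prediction loss, the excess over the full fit has the form $\Phi(U^\top v_S)$.

Let $\mathcal W_q$ be the set of centered laws on $\mathbb R^q$ with covariance at most $I_q$, and define

$$\Phi^\sharp=\sup_{\nu\in\mathcal W_q}\int\Phi\,d\nu\in[0,\infty].$$

### 2.1 One ceiling for all convex losses

**Theorem 1 (Convex-order ceiling).** *For every design, response, query and size, there is $\nu_s\in\mathcal W_q$ such that every loss satisfies*

$$\boxed{\ \mathbb E\,\Phi(U^\top v_S)\le\alpha\int\Phi\,d\nu_s\le\alpha\,\Phi^\sharp.\ }\tag{1}$$

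*Conversely, let $\nu$ be centered, with covariance $I_q$ and at most $d+1$ atoms. For every $m>d$, some coloop-free $m\times d$ design, response and query satisfy*

$$U^\top v_S\sim(1-\alpha)\delta_0+\alpha\nu\quad\text{at every size.}\tag{2}$$

*If $d\ge q(q+3)/2$, then for every $m$, $s$ and $\Phi$,*

$$\sup_{X,y,U}\mathbb E\,\Phi(U^\top v_S)=\alpha\,\Phi^\sharp.\tag{3}$$

Thus the worst risk is linear in the number of omitted rows, whatever the loss.

### 2.2 What does covariance miss?

**Corollary 2 (Norms and tails).** *For $1\le r\le2$,*

$$\mathbb E\|U^\top v_S\|^r\le\alpha q^{r/2},\qquad 
\mathbb E\frac{\|Xw_S-y\|}{\|Xw^*-y\|}\le1+\alpha(\sqrt{d+1}-1).\tag{4}$$

*Moreover,*

$$\mathbb P(u^\top v_S\ge t)\le
\begin{cases}\alpha/(2t),&0<t\le1,\\ \alpha/(1+t^2),&t\ge1.\end{cases}\tag{5}$$

*Both bounds in (4), and (5) for $t\ge1$, are attained for every $q\le d\le s<m$.*

The covariance ceiling gives only $(\alpha q)^{r/2}$, $\sqrt{1+\alpha d}$ and $\alpha/(\alpha+t^2)$, respectively.

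## 3 SELF-NORMALIZATION

The fraction of the residual loss that a supported sample does not see is

$$\rho_S=1-\|X_Sw_S-y_S\|^2/L^*\in[0,1].$$

Put $\omega_S=v_S/\rho_S$, with $\omega_S=0$ when $\rho_S=0$.

**Theorem 3 (Self-normalized ceiling).** *On every supported set, $v_S=\rho_S\omega_S$. Also $\mathbb E\rho_S=\alpha$, $\mathbb Ev_S=0$, and*

$$\boxed{\ \Delta_s:=\alpha I_d-\mathbb E\big[\rho_S\,\omega_S\omega_S^\top\big]\succeq0.\ }\tag{6}$$

The covariance ceiling therefore survives division of $v_Sv_S^\top$ by $\rho_S$, although $\rho_S$ has mean only $\alpha$.

**Why this gives convex order.** Given $S$, output $\omega_S$ with probability $\rho_S$ and zero otherwise. This output has conditional mean $v_S$. The first branch has total probability $\alpha$, and (6) bounds its covariance. Appendix B proves Results 1–3.

## 4 CONTACT GEOMETRY FOR CONVEX LOSSES

Throughout this section the design has no coloop. Let

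$$F=\{i:z_i\ne0\},\qquad C=\{i:z_i^2=c_i\}\subseteq F.$$

For $d<s<m$, the covariance ceiling is reached exactly on the space $V_C$ of vectors $u$ with $Au$ supported on $C$ (Anonymous, 2027, Section 4).

Form a graph on $F$. Join $i$ and $j$ when the data still admit no exact linear fit after both rows are deleted. Define

$$\mathcal K(z)=\{u:\ a_i^\top u=0\text{ for }i\notin F,\ \ a_i^\top u/z_i=a_j^\top u/z_j\text{ for every edge }ij\}.$$

Let $N\in\mathbb R^{m\times n}$ have orthonormal columns spanning $\ker A^\top$.

**Theorem 4 (Self-normalized contact kernel).** *At every size, $\mathcal K(z)\subseteq\ker\Delta_s$. For $d<s\le m-2$,*

$$\boxed{\ \ker\Delta_s=\mathcal K(z).\ }\tag{7}$$

*Furthermore, $V_C\subseteq\operatorname{span}\{a_i:i\in C\}\subseteq\mathcal K(z)$. The second inclusion is an equality whenever $\operatorname{rank}N_F\ne2$.*

A singleton $C$ has $V_C=\{0\}$. If its row is nonzero, it still gives a direction of self-normalized contact.

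### 4.1 Attainment across sizes

**Theorem 5 (Alignment of worst cases).** *Let the loss $\Phi$ be affine on no line. Suppose $\mathbb E\Phi(U^\top v_S)=\alpha\Phi^\sharp$ at one size $d<s\le m-2$. Then $\operatorname{range}U\subseteq\mathcal K(z)$, and the same data attain the ceiling (1) at every size. If $\Phi$ is strictly convex, then $\operatorname{range}U\subseteq V_C$.*

Covariance contact is thus necessary for every strictly convex loss. Losses with linear pieces can use the larger space.

### 4.2 Absolute-error attainment

**Corollary 6 (Half-mass criterion).** *For $d<s\le m-2$, one has $\mathbb E|u^\top v_S|=\alpha$ if and only if some $D\subseteq C$ satisfies*

$$\sum_{i\in D}c_i=\frac12,\qquad u=\pm2\sum_{i\in D}z_ia_i.\tag{8}$$

For example, take $X=(2,1,1,1,1)^\top$ and $y=(1,0,0,0,0)^\top$. The first row has leverage $1/2$. Every two-row deletion preserves rank, so no response has covariance contact. At $s=3$, the error is $1/3$ with probability $3/4$ and $-1$ otherwise. Hence $\mathbb E|v_S|=1/2=\alpha$, while $\mathbb Ev_S^2=1/3$.

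The restriction $s\le m-2$ is needed. For $X=(1,1,1,1)^\top$ and $y=(1,1,-1,-1)^\top$, the mean absolute error is $1/3$ at both $s=3$ and $s=2$. Only the first value reaches the ceiling.

## 5 ERROR LAWS UNDER LIGHT DELETION

We now allow coloops again and describe the error distribution itself.

### 5.1 Comparison with independent leave-one-out errors

For $c_i>0$, the error after deleting only row $i$ is $f_i=-z_ia_i/c_i$. Let $I_1,\dots,I_k$ be independent, with $\mathbb P(I_j=i)=c_i/n$. Each $f_{I_j}$ has the error law at size $m-1$.

**Theorem 7 (Uniform leave-one-out approximation).** *For every design, response and size, there is a coupling under which every query satisfies*

$$\boxed{\ \mathbb E\Big\|U^\top\Big(v_S-\sum_{j=1}^kf_{I_j}\Big)\Big\|\le3\sqrt q\,\alpha^{3/2}.\ }\tag{9}$$

*The exponent $3/2$ cannot be increased.*

The approximation error is of smaller order than the worst-case scale $\alpha$. This is what makes a classification of limits possible.

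### 5.2 All limit laws and the worst tail

Fix any sequence of triples $(m,d,s)$ with $k\to\infty$ and $\alpha\to0$. The design, response and unit vector $u$ may vary along it.

**Theorem 8 (Limit laws).** *The laws of $u^\top v_S/\alpha$ are tight. Every subsequential limit is the law of $Y_+-Y_-$, where $Y_+$ and $Y_-$ are independent, nonnegative and infinitely divisible, with*

$$\mathbb EY_+\le\tfrac12,\qquad \mathbb EY_-\le\tfrac12.$$

*Every such law is the limit for some choice of data.*

No limit has a Gaussian component. The constant $1/2$ is a limit, so this unbiased estimator can err by about $\alpha/2$ with probability tending to one.

**Corollary 9 (Exact limiting tail).**

$$\lim\ \sup_{X,y,u}\mathbb P(u^\top v_S\ge t\alpha)=
\begin{cases}1,&t<1/2,\\ 1-e^{-1/(2t)},&t>1/2.\end{cases}\tag{10}$$

**Conclusion.** All-or-nothing errors are the worst laws for volume-sampled least squares under convex losses, and their attainment persists across sizes. The gain over covariance bounds is largest when $\alpha$ is small. Two finite cases remain open. For $d<q(q+3)/2$, we prove (1) sharp only when isotropic laws with $d+1$ atoms suffice to approach $\Phi^\sharp$. For $t<1$, we do not determine the exact finite-size maximum in (5).

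## A STANDARD DELETION IDENTITIES

For $M\in\mathbb R^{m'\times p}$, Cauchy–Binet gives

$$\sum_{|S|=s}\det(M_S^\top M_S)=\binom{m'-p}{s-p}\det(M^\top M).\tag{11}$$

If $x$ is a unit vector and $[O\ x]$ is orthogonal, then $x^\top\operatorname{adj}(Q)x=\det(O^\top QO)$. When $M^\top M=I_p$, applying (11) to $MO$ therefore gives

$$\sum_{|S|=s}\operatorname{adj}(M_S^\top M_S)=\binom{m'-p+1}{s-p+1}I_p.\tag{12}$$

Take $M=A$ and discard the positive semidefinite terms from unsupported sets. This gives the inverse-moment bound of Dereziński & Warmuth (2018):

$$\mathbb E(K_S^{-1}-I)\preceq\frac{k}{n-k+1}I.\tag{13}$$

Let $n_i^\top$ be row $i$ of $N$. Put $\xi=N^\top z$ and $P=NN^\top=I-AA^\top$. Then $\|\xi\|=1$, $z_i=n_i^\top\xi$ and $c_i=\|n_i\|^2$.

Write $T=[m]\setminus S$ and $P_T=N_TN_T^\top$. Let $\Pi_T$ project onto $\operatorname{span}\{n_i:i\in T\}$. We call $T$ *independent* if these vectors are independent, and say that $T$ *spans* $\xi$ if $\Pi_T\xi=\xi$. Since $\det K_S=\det P_T$, the set $S$ is supported exactly when $T$ is independent.

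For such $T$, Woodbury's identity and $A_S^\top z_S=-A_T^\top z_T$ give

$$\begin{gathered}K_S^{-1}-I=A_T^\top P_T^{-1}A_T,\qquad v_S=-A_T^\top P_T^{-1}z_T,\\ \rho_S=z_T^\top P_T^{-1}z_T=\|\Pi_T\xi\|^2.\end{gathered}\tag{14}$$

The vector $P_T^{-1}z_T$ lists the coefficients of $\Pi_T\xi$ in the basis $(n_i)_{i\in T}$.

Applying (11) after one or two deletions gives, for $i\ne j$,

$$\mathbb P(i\in T)=\alpha c_i,\qquad \mathbb P(i,j\in T)=\eta\,(c_ic_j-P_{ij}^2).\tag{15}$$

Here $\eta=k(k-1)/[n(n-1)]\le\alpha^2$, with $\eta=0$ when $k=1$.

## B THE TWO CEILINGS

### B.1 Proof of Theorem 3

The matrix $B=[A\ z]$ has orthonormal columns, so $Q_S=B_S^\top B_S$ has eigenvalues $\lambda_i\in[0,1]$. For every $s$-set, supported or not, define

$$\Gamma_S=\operatorname{adj}Q_S-(\det Q_S)I_{d+1}.$$

Its eigenvalues are $(1-\lambda_i)\prod_{j\ne i}\lambda_j$. Hence $\Gamma_S\succeq0$. By (11) and (12),

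$$\sum_S\Gamma_S=\left[\binom nk-\binom{n-1}k\right]I_{d+1}=\alpha\binom nkI_{d+1}.\tag{16}$$

If $S$ is unsupported, then $\det K_S=\det Q_S=0$. The last diagonal entry of $\Gamma_S$ is zero, so its last row and column vanish.

If $S$ is supported, the Schur complement of $K_S$ in $Q_S$ is $1-\rho_S$. Block inversion gives

$$\Gamma_S=\det K_S\begin{pmatrix}v_Sv_S^\top+(1-\rho_S)(K_S^{-1}-I)&-v_S\\-v_S^\top&\rho_S\end{pmatrix}.\tag{17}$$

This also holds at $\rho_S=1$, because both sides are polynomial in the last diagonal entry of $Q_S$. Positivity forces $v_S=0$ when $\rho_S=0$. The last column of (16) gives $\mathbb Ev_S=0$ and $\mathbb E\rho_S=\alpha$.

Let $\Gamma_S'$ be the upper-left $d\times d$ block. The corresponding block of (16) gives

$$\binom nk\Delta_s=\sum_{S\text{ supported}}\big(\Gamma_S'-\det K_S\,\rho_S\omega_S\omega_S^\top\big)+\sum_{S\text{ unsupported}}\Gamma_S'.\tag{18}$$

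Each summand is a Schur complement or a principal block of $\Gamma_S$. Each is therefore positive semidefinite. ∎

### B.2 Proof of Theorem 1

Define

$$\nu_s=\alpha^{-1}\,\mathbb E\big[\rho_S\,\delta_{U^\top\omega_S}\big].$$

By Theorem 3, this is a centered probability law with covariance $I_q-U^\top\Delta_sU/\alpha\preceq I_q$. Convexity and $\Phi(0)=0$ give

$$\Phi(U^\top v_S)\le\rho_S\,\Phi(U^\top\omega_S).\tag{19}$$

Taking expectations proves (1).

For (2), split atoms if necessary to write $\nu=\sum_{i=1}^{d+1}p_i\delta_{x_i}$ with every $p_i>0$. Put $z_i=\sqrt{p_i}$. The matrix with rows $-\sqrt{p_i}\,x_i^\top$ has $q$ orthonormal columns, all orthogonal to $z$. Complete them to an orthonormal basis $A$ of $z^\perp\subset\mathbb R^{d+1}$, and let $U$ select the first $q$ coordinates. Append $n-1$ zero rows to $A$ and $z$, and take $X=A$, $y=z$.

The first $d+1$ rows have $c_i=p_i>0$. A supported set omits at most one of them. By (15), it omits row $i$ with probability $\alpha p_i$, and then $U^\top v_S=-U^\top a_i/z_i=x_i$. If it omits none, then $v_S=0$. This proves (2).

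For (3), take $\nu\in\mathcal W_q$. Adding independent centered noise makes the covariance $I_q$ without decreasing $\int\Phi\,d\nu$. Fix a truncation level $R$. Richter's (1957) theorem says that finitely many integrals of a probability law can be matched by a finitely supported law. Apply it to the first and second moments and to $\min(\Phi,R)$.

On the resulting finite support, the centered laws with covariance $I_q$ form a polytope. It is defined by nonnegativity and $(q+1)(q+2)/2$ linear equations. A vertex maximizing $\int\Phi$ thus has at most $(q+1)(q+2)/2\le d+1$ atoms. Its value is at least $\int\min(\Phi,R)\,d\nu$. Apply (2), let $R\to\infty$, and take the supremum over $\nu$. ∎

### B.3 Proof of Corollary 2

Apply (1) to $\|x\|^r$ and, with $U=I_d$, to $\sqrt{1+\|x\|^2}-1$. Both are convex in $x$, and concave and increasing in $\|x\|^2$. Jensen's inequality and $\|Xw_S-y\|^2=L^*(1+\|v_S\|^2)$ give (4). Equality follows from (2) with $\nu$ uniform on a regular simplex of radius $\sqrt q$.

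If $W$ has law in $\mathcal W_1$, then

$$\mathbb E(W-b)_+=\tfrac12(\mathbb E|W-b|-b)\le\tfrac12\big(\sqrt{1+b^2}-b\big),$$

which is Scarf's (1958) bound. For $0\le b<t$, the loss $(x-b)_+/(t-b)$ dominates the indicator of $[t,\infty)$. Choose $b=0$ for $t\le1$ and $b=(t^2-1)/(2t)$ for $t\ge1$. This proves (5). For $t\ge1$, the centered law on $\{t,-1/t\}$ gives equality through (2). ∎

## C CONTACT AND ATTAINMENT

The data outside $T$ admit an exact fit precisely when $z-x\in\operatorname{col}A$ for some $x$ supported on $T$. Equivalently, $T$ spans $\xi$. Thus $i,j\in F$ are adjacent exactly when $\{i,j\}$ does not span $\xi$. Also $C=\{i:n_i\in\mathbb R\xi\}$.

The $n_i$ span $\mathbb R^n$. Hence an independent set that does not span $\xi$ can be enlarged, keeping both properties, to any size up to $n-1$.

### C.1 Proof of Theorem 4

Put $g=Au$. We evaluate each summand of (18) at $u$.

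For independent $T$, equations (14) and (17) give the value

$$\det K_S\,(1-\rho_S)\min_{t\in\mathbb R}(g_T-tz_T)^\top P_T^{-1}(g_T-tz_T).$$

For dependent $T$, we have $\Gamma_S=\operatorname{adj}Q_S$. The map $B$ identifies $\ker Q_S$ with

$$\{x:\operatorname{supp}x\subseteq T,\ N^\top x\in\mathbb R\xi\}.$$

The adjugate vanishes unless this space is one-dimensional. That happens exactly when $T$ does not span $\xi$ and has, up to scale, a unique dependence $\sum_{i\in T}h_in_i=0$. In that case $\ker Q_S$ is spanned by $(A^\top h,0)$, and $u^\top\Gamma'_Su$ is a positive multiple of $(g^\top h)^2$.

Consequently, $u\in\ker\Delta_s$ if and only if every $k$-set $T$ not spanning $\xi$ satisfies:

- (a) if $T$ is independent, then $g_T\in\mathbb Rz_T$;
- (b) if $T$ has a unique dependence $h$, then $g^\top h=0$.

Suppose $u\in\mathcal K(z)$ and $T$ does not span $\xi$. Then $T\cap F$ is a clique, so $g_T\in\mathbb Rz_T$. This gives (a). It also gives (b), because $z^\top h=\xi^\top N^\top h=0$.

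Conversely, assume (a) and (b), with $2\le k\le n-1$. There are three cases to check.

1. If $i\notin F$, then $n_i$ is nonzero and orthogonal to $\xi$. Enlarge $\{i\}$ to size $k$. Condition (a) gives $g_i=0$.
2. If $ij$ is an edge and $n_i,n_j$ are independent, enlarge $\{i,j\}$ to size $k$. Condition (a) gives $g_i/z_i=g_j/z_j$.
3. If $ij$ is an edge and $n_i,n_j$ are parallel, enlarge $\{i\}$ to size $k-1$ and add $j$. The unique dependence is $n_i/z_i-n_j/z_j=0$. Condition (b) gives $g_i/z_i=g_j/z_j$.

This proves (7).

If $u\in V_C$, then $u=A^\top g=\sum_{i\in C}g_ia_i$. For $i\in C$ we have $n_i=z_i\xi$, so

$$Aa_i=e_i-z_iz,\tag{20}$$

where $e_i$ is a coordinate vector. The vertex $i$ is isolated, and hence $a_i\in\mathcal K(z)$. This proves both inclusions.

Finally, $\xi=\sum_{i\in F}z_in_i$. If $\operatorname{rank}N_F=1$, then $F=C$. If $\operatorname{rank}N_F\ge3$, the rows in $F\setminus C$ determine at least two distinct lines in $\mathbb R^n/\mathbb R\xi$. Rows on different lines are adjacent, so $F\setminus C$ is connected. In either case, $u\in\mathcal K(z)$ implies $g=tz+x$ with $x$ supported on $C$. Then $u=A^\top x\in\operatorname{span}\{a_i:i\in C\}$. ∎

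### C.2 Proof of Theorem 5

Attainment at size $s$ means that $\nu_s$ maximizes $\int\Phi$ over $\mathcal W_q$ and that (19) is an equality on every supported set.

Suppose $\operatorname{Cov}\nu_s\ne I_q$. Choose $b\ne0$ with $bb^\top\preceq I_q-\operatorname{Cov}\nu_s$, and add an independent standard Gaussian multiple of $b$. The law stays in $\mathcal W_q$. Its expected loss strictly increases, because $\Phi$ is affine on no line. This contradiction shows that $\Delta_sU=0$. By Theorem 4, $\operatorname{range}U\subseteq\mathcal K(z)$, and $\nu_{s'}$ has covariance $I_q$ at every size $s'$.

For $i\in F$, put $\theta_i=-U^\top a_i/z_i$. If $T$ is independent and $T\cap F$ is a clique containing $i$, then $A_TU=-z_T\theta_i^\top$. By (14), $U^\top\omega_S=\theta_i$. We now record two facts about size $s$.

First, let $i\in F\setminus C$. Enlarge $\{i\}$ to an independent $k$-set not spanning $\xi$. It has $0<\rho_S<1$ and $U^\top\omega_S=\theta_i$. Hence $\theta_i\in\operatorname{supp}\nu_s$. Equality in (19) makes $\Phi$ linear on the segment $[0,\theta_i]$.

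Second, let $R$ be independent, with $|R|\le2$, and suppose it spans $\xi$. By (14), all independent supersets of $R$ have $\rho_S=1$ and the same error. One of them has size $k$. Their common value of $U^\top\omega_S$ therefore lies in $\operatorname{supp}\nu_s$.

Now take any size $s'$ and a supported set with $\rho_S>0$. Either its complement $T$ contains such an $R$, or $T\cap F$ is a nonempty clique disjoint from $C$. In both cases (19) is an equality and $U^\top\omega_S\in\operatorname{supp}\nu_s$.

Thus $\operatorname{supp}\nu_{s'}\subseteq\operatorname{supp}\nu_s$. These supports are finite. For small $\varepsilon>0$, the measure $(\nu_s-\varepsilon\nu_{s'})/(1-\varepsilon)$ is therefore a centered law with covariance $I_q$. Since $\nu_s$ is a maximizer, so is $\nu_{s'}$. This proves attainment at $s'$.

If $\Phi$ is strictly convex, linearity on $[0,\theta_i]$ forces $\theta_i=0$ for $i\in F\setminus C$. Then $AU$ vanishes outside $C$. ∎

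### C.3 Proof of Corollary 6

For $\Phi=|\cdot|$, we have $\Phi^\sharp=1$, and a maximizing law is supported on $\{-1,1\}$.

Suppose the ceiling is attained, and put $g=Au$. By Theorem 5, it is also attained at $k=1$ and $k=2$. At $k=1$ this says $\sum_i|g_iz_i|=1$. Equality in Cauchy–Schwarz gives $|g_i|=|z_i|$ for all $i$.

Suppose $i,j\in F\setminus C$ have opposite ratios $g_i/z_i$ and $g_j/z_j$. They are not adjacent, so $\xi=x_in_i+x_jn_j$, with $n_i,n_j$ independent and $x_ix_j\ne0$. For $T=\{i,j\}$,

$$1=\rho_S=x_iz_i+x_jz_j,\qquad |u^\top\omega_S|=|x_iz_i-x_jz_j|\ne1.$$

This contradicts attainment at $k=2$. Hence $g=\pm(2\sum_{i\in D}z_ie_i-z)$ for some $D\subseteq C$. The relations $g^\top z=0$ and $u=A^\top g$ give (8).

Conversely, assume (8) with the plus sign. By (20), $g_i=z_i$ on $D$. An independent $T$ meets $D$ at most once. It does so with probability $\alpha/2$, and then $u^\top v_S=-1$. Unbiasedness gives $\mathbb E|u^\top v_S|\ge\alpha$, and (4) gives equality. ∎

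## D LEAVE-ONE-OUT APPROXIMATION

We prove Theorem 7. Coloops are never omitted and have $z_i=0$, so all sums below exclude them. Cauchy–Schwarz gives

$$\sum_ic_i\|U^\top f_i\|=\sum_i|z_i|\,\|U^\top a_i\|\le\sqrt q.\tag{21}$$

By (4) and (21), the left side of (9) is at most $2\alpha\sqrt q$ under any coupling. This suffices when $\alpha\ge1/2$. Assume $\alpha<1/2$.

### D.1 Additivity on the omitted set

Put $\widetilde v_S=\sum_{i\in T}f_i$ and $r_T=\Pi_T\xi-\sum_{i\in T}z_in_i/c_i$. By (14),

$$v_S-\widetilde v_S=-A_T^\top P_T^{-1}N_T\,r_T.$$

By (13) and (14),

$$\mathbb E\|U^\top A_T^\top P_T^{-1}N_T\|_{\mathrm F}^2=\mathbb E\operatorname{tr}\big[U^\top(K_S^{-1}-I)U\big]\le2q\alpha.$$

Expanding the other factor gives

$$\|r_T\|^2=\rho_S-\sum_{i\in T}\frac{z_i^2}{c_i}+\sum_{\substack{i,j\in T\\i\ne j}}\frac{z_iz_jP_{ij}}{c_ic_j}.$$

The first two terms both have mean $\alpha$. For the third, use (15). The factor $c_ic_j-P_{ij}^2$ vanishes when $i=j$, so the diagonal may be included:

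$$\mathbb E\|r_T\|^2=\eta\Big(z^\top Pz-\sum_{i,j}P_{ij}^3\frac{z_i}{c_i}\frac{z_j}{c_j}\Big)\le\eta\le\alpha^2.$$

Here $z^\top Pz=1$, and the entrywise cube of $P$ is positive semidefinite by the Schur product theorem. Cauchy–Schwarz now yields

$$\mathbb E\|U^\top(v_S-\widetilde v_S)\|\le\sqrt{2q}\,\alpha^{3/2}.\tag{22}$$

### D.2 Coupling with independent omissions

We use the sequential determinantal sampler of Hough et al. (2006) in rejection form, as in Barthelmé et al. (2023). Given $T_j=\{i_1,\dots,i_j\}$, put

$$c_i^{(j)}=\|(I-\Pi_{T_j})n_i\|^2\le c_i,\qquad\text{so that}\quad\sum_ic_i^{(j)}=n-j.$$

Choose $i_{j+1}=i$ with probability $c_i^{(j)}/(n-j)$. An ordered $k$-tuple then has probability $\det P_T/[n(n-1)\cdots(n-k+1)]$. Thus $T_k$ has the law of $T$, and the tuple is exchangeable. In particular, $\mathbb Ec_i^{(j)}=c_i(n-j)/n$.

Implement the step by proposing $I_{j+1}$ and accepting a proposal $i$ with probability $c_i^{(j)}/c_i$. On rejection, draw $i_{j+1}$ afresh from its conditional law. Rejection has probability $j/n$ whatever the past. Moreover,

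$$\mathbb P(I_{j+1}=i,\text{ reject})=\mathbb P(i_{j+1}=i,\text{ reject})=jc_i/n^2.$$

By (21),

$$\mathbb E\Big\|U^\top\Big(\widetilde v_S-\sum_jf_{I_j}\Big)\Big\|\le\sum_{j=0}^{k-1}\frac{2j\sqrt q}{n^2}\le\sqrt q\,\alpha^2.$$

Together with (22), this proves (9).

### D.3 Optimality of the exponent

Let $b=4^r$ with $r\ge1$. Put $\bar e=\mathbf 1_b/\sqrt b$ and $O=(\frac12\mathbf 1_4\mathbf 1_4^\top-I_4)^{\otimes r}$. This matrix is symmetric and orthogonal, fixes $\bar e$, and has entries $\pm b^{-1/2}$. Choose $A\in\mathbb R^{2b\times b}$ with

$$\ker A^\top=\{(x,Ox):x\perp\bar e\}\oplus\mathbb R(0,\bar e).$$

Take $z=(0,\bar e)$, choose $u$ with $Au=(\bar e,0)$, and set $k=2$. The supports of $z$ and $Au$ are disjoint, so every $u^\top f_i$ is zero.

For $i$ in the first block and $j$ in the second, $P_{ij}$ is an entry of $\frac12(O-\bar e\bar e^\top)$. Hence $|P_{ij}|\ge1/(4\sqrt b)$ and $P_{ij}^2<(1-b^{-2})/4=c_ic_j$. For $T=\{i,j\}$, equation (14) gives $|u^\top v_S|=|P_{ij}|/(b\det P_T)$. Summing over these $b^2$ pairs,

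$$\mathbb E|u^\top v_S|\ge\binom b2^{-1}\frac{\sqrt b}{4}\ge\frac1{2b^{3/2}}\ge\frac{\alpha^{3/2}}6,$$

where $\alpha=2/b\to0$. ∎

## E LIMIT LAWS

### E.1 Proof of Theorem 8

Tightness follows from (4). By (9), we may replace $u^\top v_S/\alpha$ by $\sum_{j\le k}\zeta_j$, where $\zeta_j=u^\top f_{I_j}/\alpha$. These variables are independent, identically distributed and centered. By (21), their positive and negative parts satisfy $k\mathbb E\zeta_1^\pm\le1/2$.

Put $\psi_\pm(\lambda)=k\mathbb E(1-e^{-\lambda\zeta_1^\pm})\le\lambda/2$. Since $\zeta_1^+\zeta_1^-=0$, for fixed $\lambda,\mu\ge0$ we have

$$\mathbb E e^{-\lambda\sum\zeta_j^+-\mu\sum\zeta_j^-}
=\Big(1-\frac{\psi_+(\lambda)+\psi_-(\mu)}k\Big)^k
=e^{-\psi_+(\lambda)}e^{-\psi_-(\mu)}+O(1/k).$$

The last product is the joint Laplace transform of two independent nonnegative compound Poisson variables with means at most $1/2$. Both sequences of pairs are tight, so they have the same subsequential limits. Weak limits preserve independence and infinite divisibility. Fatou's lemma preserves the mean bounds. This proves the first assertion.

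For the converse, a nonnegative infinitely divisible variable $Y$ with finite mean has the Lévy–Khintchine form

$$-\log\mathbb Ee^{-\lambda Y}=\int_{[0,\infty)}\frac{1-e^{-\lambda x}}x\,\sigma(dx).$$

The measure $\sigma$ has total mass $\mathbb EY$. The integrand extends continuously to $[0,\infty]$, with values $\lambda$ at zero and $0$ at infinity. Place mass $\frac12-\mathbb EY$ at infinity. Then approximate weakly on $[0,\infty]$ by finitely supported measures of mass $1/2$ on $(0,\infty)$.

By a diagonal argument, it suffices to realize finite sums $\sum_lx_lM_l$. Here $x_l\ne0$, the $M_l$ are independent Poisson variables with means $\sigma_l/|x_l|>0$, and

$$\sum_{x_l>0}\sigma_l=\sum_{x_l<0}\sigma_l=\tfrac12.$$

Begin with one feature. For each $l$, use $m_l=\lceil\sigma_l/(\alpha|x_l|)\rceil$ rows with

$$a_i=\sqrt{\sigma_l/m_l},\qquad z_i=-\operatorname{sgn}(x_l)\,a_i.$$

The feature and residual vectors are orthonormal. Since $\sum_lm_l=O(n/k)=o(n)$, we can pad with zeros to $n+1$ rows. Add $d-1$ further features, each supported on its own new row with zero response. Let $u$ select the first feature.

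On group $l$,

$$\zeta_1=\frac{\operatorname{sgn}(x_l)\,\sigma_l}{\alpha(m_l-\sigma_l)}\to x_l,\qquad 
k\,\mathbb P(I_1\in\text{group }l)=\alpha(m_l-\sigma_l)\to\frac{\sigma_l}{|x_l|}.$$

Elsewhere $\zeta_1=0$. The multinomial group counts converge to the independent variables $M_l$. ∎

### E.2 Proof of Corollary 9

The choices $Y_-=0$ and $Y_+=1/2$ in Theorem 8 settle $t<1/2$.

Let $t>1/2$. For $t'>t$, take $Y_-=0$ and let $Y_+$ be $t'$ times a Poisson variable of mean $1/(2t')$. The lower limit of the supremum in (10) is then at least $1-e^{-1/(2t')}$. Let $t'\downarrow t$.

For the upper bound we use the equal-means case of Samuels' (1966) conjecture, proved by Ling (2026). If $Y_1,\dots,Y_r$ are independent and nonnegative, with common mean $x<1/r$, then

$$\mathbb P\Big(\sum_iY_i<1\Big)\ge\min_{0\le j<r}\Big(1-\frac{x}{1-jx}\Big)^{r-j}.\tag{23}$$

For $t>1$, the earlier result of Łuczak et al. (2016) would suffice.

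Let $Y_+-Y_-$ be a limit from Theorem 8, and put $\theta=\mathbb EY_+/t\le1/(2t)<1$. By infinite divisibility, $Y_+/t$ is a sum of $r$ independent nonnegative variables with common mean $x=\theta/r$. Take $r$ so large that $\theta\le1-x$. Using $\log(1-a)\ge-a/(1-a)$, each term in (23) is at least

$$\exp\Big(-\frac{\theta-jx}{1-x-jx}\Big)\ge\exp\Big(-\frac{\theta}{1-x}\Big).$$

Letting $r\to\infty$ gives

$$\mathbb P(Y_+-Y_-\ge t)\le\mathbb P(Y_+\ge t)\le1-e^{-1/(2t)}.$$

Apply tightness and the portmanteau theorem to the closed set $[t,\infty)$, along a sequence of nearly maximizing data. This gives the matching upper limit. ∎
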